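# HOW MANY BERNOULLI MEASUREMENTS PER SIGNAL DETERMINE THE DICTIONARY IN BLIND COMPRESSED SENSING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study blind compressed sensing in which every $s$-sparse signal is observed through its own $\{0,1\}$ Bernoulli matrix under Poisson noise. We ask how few measurements per signal determine the dictionary when the number of signals is unlimited. The atoms are assumed non-negative and linearly independent. The codes are i.i.d., bounded and non-negative, and their unknown law has an absolutely continuous part on every support of size $s$. In the worst case over such models, the answer is

$$\log_2 s-2\log_2\log_2 s+O(1).$$

Above this threshold, a spectral algorithm estimates any fixed dictionary from $T$ signals at the rate $T^{-1/2}$. Below it, two different dictionaries with $s+1$ atoms can generate exactly the same data law, even without noise. The main step is to show that the first order of moments which $m$ Bernoulli measurements can fail to determine is $\Theta(m^2 2^m)$.

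***Index Terms***— Blind Compressed Sensing, Bernoulli Matrices, Poisson Noise, Identifiability, Subset Sums.

## I. INTRODUCTION

Blind compressed sensing (BCS) infers a sparsifying dictionary from compressive measurements alone [1]. Das and Rajwade [2] consider a version suited to photon-limited imaging. Their dictionary is non-negative and has fewer columns than rows, each signal has its own Bernoulli sensing matrix, and the noise is Poisson. They bound the reconstruction error provided that a test on held-out measurements succeeds. In their experiments, only four to ten measurements per signal are held out. This raises a question: could so few measurements determine the dictionary by themselves?

Standard uniqueness theorems ask for a number $m$ of measurements larger than the sparsity $s$. Aghagolzadeh and Radha [3] use $m>2s$ noiseless Gaussian measurements, and also recover the signals and allow overcomplete dictionaries. Tachella, Chen and Davies [4] identify an $s$-dimensional signal set in $\mathbb R^n$ from $G$ generic operators when $m>s+n/G$.

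Statistical information can do more. A constant number of measurements per signal determines a principal subspace [5]. One noiseless Gaussian measurement per signal even determines the whole signal law, by the Cramér–Wold theorem [6]. That argument fails for Bernoulli matrices, because there are only finitely many of them. Finitely many projections do determine some moments, and [7] designs projections for this purpose. For Bernoulli matrices, we need to know how many moments survive, and whether losing the others can hide a dictionary.

We settle both points. *For linearly independent atoms and non-degenerate code laws, we determine the worst-case number of Bernoulli measurements per signal up to an additive constant.* We are not aware of an earlier logarithmic bound for this problem in either direction.

## II. THEORY

Let $1\le s<k<n$. We observe $T$ independent copies of $(\Phi,y)$, where

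$$y\sim\mathrm{Poiss}(\Phi x),\qquad x=A\theta,$$

and $\Phi$ is uniform on $\{0,1\}^{m\times n}$ and independent of $\theta$. A model is *admissible* if:

1. $A$ is a non-negative $n\times k$ matrix of rank $k$.
2. Almost surely, $\theta$ is non-negative and $s$-sparse, and $\|A\theta\|_1\le I$.
3. On every $s$-dimensional coordinate subspace, the law of $\theta$ has a non-zero absolutely continuous part.

Condition 3 ensures that uncompressed signals would determine $A$. Dictionaries are identified up to permutation and positive scaling of their columns.

For $t\in\mathbb C^m$, let $H(t)$ be the set of subset sums of $t_1,\dots,t_m$, including $0$. The vectors $\Phi^{\mathsf T}t$ form the set $H(t)^n$. A homogeneous polynomial, or form, is *null* if it vanishes on $H(t)^n$ for every $t$. Define

$$D(m)\triangleq\text{the least degree of a non-zero null form in any number of variables.}$$

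A form attaining this degree can be taken real. It can also be taken in at most $D(m)$ variables, by setting to zero the variables absent from one of its monomials.

A *ridge polynomial* is a sum, over binary $\Phi$, of polynomials in $\Phi x$. Give real forms of degree $d$ the inner product $\langle p,f\rangle=p(\partial)f$. Since $\langle p,(z\cdot x)^d\rangle=d!\,p(z)$, the null forms are the orthogonal complement of the ridge forms. This duality is classical [8]. In particular, every form of degree less than $D(m)$ is a ridge form.

### II-A. Moment Estimates and Algorithm

For a monomial $x^\beta$ of degree $d<D(m)$, fix a representation

$$x^\beta=\sum_{\Psi,\ |a|=d}c_{\Psi,a}(\Psi x)^a$$

by binary $m\times n$ matrices $\Psi$, using only the variables present in $x^\beta$. Put

$$(y)_a=\prod_r y_r(y_r-1)\cdots(y_r-a_r+1),\qquad Z_\Psi(\Phi)=\sum_{|S|\le d}\ \prod_{e\in S}(-1)^{\Psi_e+\Phi_e},$$

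where $S$ runs over sets of matrix positions. We estimate $\mathbb E x^\beta$ by

$$\widehat M_\beta=\frac1T\sum_{i=1}^T\sum_{\Psi,a}c_{\Psi,a}\,Z_\Psi(\Phi_i)\,(y_i)_a. \tag{1}$$

**Algorithm 1** (for $D(m)>2s+2$)

1. Estimate the moments of orders $2$ and $2s+2$ by (1).
2. Let $U$ contain the top $k$ orthonormal eigenvectors of the estimate of $\mathbb E xx^{\mathsf T}$. Write $\xi=U^{\mathsf T}x$.
3. On forms $f(\xi)$ of degree $s+1$, estimate the quadratic form $\mathbb E f(\xi)^2$. Let $\Pi$ project onto its bottom $\binom{k}{s+1}$ eigenvectors.
4. On $k\times k$ matrices $X$, form $\|(1-\Pi)\,((X\xi)\cdot\nabla)\,\Pi\|_F^2$. Let $\mathcal D$ be the span of its bottom $k$ eigenvectors.
5. Draw an $n\times n$ standard Gaussian matrix $G$ and project $U^{\mathsf T}GU$ onto $\mathcal D$. Return $U$ times the eigenvectors of this projection, each scaled to have sum one.

Step 3 is the idea of generalized PCA [9]. Steps 4 and 5 adapt Kayal's Lie algebra method [10].

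### II-B. Bounds on the Number of Measurements

Let $m^*(s)$ be the least $m$ such that, for all $n,k,I$, any two admissible models with the same law of $(\Phi,y)$ have the same dictionary.

**Theorem 1.** *As $s\to\infty$,*

$$m^*(s)=\log_2 s-2\log_2\log_2 s+O(1).$$

*Moreover, $m^*(s)\le\lceil\log_2(s+2)\rceil$ for every $s\ge1$. Both statements also hold for noiseless measurements.*

**Theorem 2.** *There is an absolute constant $c_*>0$ such that, for all $m\ge1$,*

$$\max\{2^{m+1}-1,\ c_*m^22^m\}\le D(m)\le m(m+1)2^{m+1}.$$

Two lemmas link these theorems.

**Lemma 1.** *For a non-negative random signal with $\|x\|_1\le I$ and $|\beta|=d<D(m)$, the estimate (1) is unbiased, with variance at most $C_{m,d}\,n^d(1+I)^{2d}/T$. If $D(m)>2s+2$, the data law of an admissible model determines its dictionary. For each fixed such model, Algorithm 1 has error $O_{\mathbb P}(T^{-1/2})$.*

**Lemma 2.** *Let $s\ge D(m)+m+1$, $k=s+1$, $n>k$ and $I>0$. There are two admissible models with different dictionaries such that $\Phi x$ has the same law in both, for every binary $m\times n$ matrix $\Phi$.*

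Theorem 1 follows. By Theorem 2 and the lemmas, identification holds if $c_*m^22^m>2s+2$, and fails if $m(m+1)2^{m+1}+m+1\le s$. Both conditions change at $\log_2s-2\log_2\log_2s+O(1)$. Also, $2^m\ge s+2$ gives $D(m)>2s+2$. Finally, Lemma 2 is noiseless, and Poisson data can be simulated from noiseless data.

**Corollary 1.** *For bounded non-negative signals of any dimension, the law of $(\Phi,y)$ determines all moments of order less than $D(m)=\Theta(m^22^m)$. If $n\ge D(m)$, it need not determine those of order $D(m)$.*

**Remarks.** The synthetic experiments in [2] use $s=8$ and $s=15$. At these sparsities, four and five measurements respectively identify every admissible dictionary, which is no more than [2] holds out.

The threshold concerns the dictionary, not the individual signals. It is a worst-case statement, so particular dictionaries may need fewer measurements. The constant in the rate $T^{-1/2}$ depends on the model and may be very large.

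## III. PROOFS

Auxiliary notation is local to each subsection.

### III-A. Proofs of Lemma 1 and Corollary 1

The Poisson factorial moments satisfy

$$\mathbb E[(y)_a\mid\Phi,x]=(\Phi x)^a,\qquad \mathbb E[(y)_a^2\mid\Phi,x]\le C_d(1+I)^{2d}.$$

The first expression has degree at most $d$ in the entries of $\Phi$. Orthonormality of the Walsh characters therefore gives $\mathbb E_\Phi[Z_\Psi(\Phi)(\Phi x)^a]=(\Psi x)^a$ and $\mathbb E Z_\Psi^2\le(mn+1)^d$. The number and size of the coefficients $c_{\Psi,a}$ can be bounded in terms of $m$ and $d$. This proves the claims about (1).

Now run Algorithm 1 with exact moments. By condition 3, a polynomial in $\theta$ vanishes almost surely exactly when it vanishes on all $s$-dimensional coordinate subspaces. Thus $\mathbb E\theta\theta^{\mathsf T}$ is invertible, $U$ spans the range of $A$, and $\xi=B\theta$ with $B=U^{\mathsf T}A$ invertible. For the same reason, the kernel in Step 3 is spanned by the $\binom{k}{s+1}$ squarefree monomials $\theta^S$ with $|S|=s+1$.

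Write $X=BYB^{-1}$, so that $(X\xi)\cdot\nabla=\sum_{i,j}Y_{ij}\theta_j\,\partial/\partial\theta_i$. For distinct $i,j\in S$, the image of $\theta^S$ contains the non-squarefree monomial $\theta^S\theta_j/\theta_i$ with coefficient $Y_{ij}$. Hence the kernel in Step 4 consists exactly of the matrices $BYB^{-1}$ with $Y$ diagonal. Its random element in Step 5 almost surely has distinct eigenvalues, and the output is $UB=A$, up to order and scale.

Every eigenspace selected is separated by a spectral gap, and the output does not depend on the choice of orthonormal basis $U$. For almost every $G$, the output is therefore a smooth function of the moments near their true values. This proves the rate.

The first claim of Corollary 1 follows from unbiasedness. For the second, take a non-zero real null form $p$ of degree $D(m)$, and a smooth probability density $\chi$ with compact support in the positive orthant. All binary projections of $p(\partial)\chi$ vanish, whereas $\int p\cdot p(\partial)\chi=\pm\langle p,p\rangle\ne0$. Its positive and negative parts, normalized, are the required laws. ∎

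### III-B. Proof of Lemma 2

We construct measures with equal binary projections on the boundaries of two simplices in $\mathbb R^s$.

List the binary $m\times s$ matrices as $\Phi_1,\dots,\Phi_N$. For compactly supported distributions, write $\mu\sim\nu$ if their images under every $\Phi_i$ agree. This relation is preserved by convolution and differentiation. Also, $q(\partial)\mu\sim0$ for every null form $q$.

**Step 1: coordinates.** Put $r=s-m-1\ge D(m)$. We choose independent linear forms $u_0,\dots,u_r$, with common kernel $L$ of dimension $m$, such that:

(i) $\Phi_iL=\Phi_i\mathbb R^s$ for all $i$;

(ii) no non-zero ridge polynomial is divisible by $u_1\cdots u_r$.

Independence and (i) hold for almost every choice. In each degree, (ii) is the injectivity of a linear map that depends polynomially on the forms. So (ii) holds for almost every choice once it holds for one, possibly dependent, choice.

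Let $p\ne0$ be a real null form of degree $D(m)$ on $\mathbb R^s$, with lexicographically largest monomial $x^\alpha$. If $g\ne0$ has smallest monomial $x^\beta$, the coefficient of $x^\beta$ in $p(\partial)(x^\alpha g)$ is $p_\alpha g_\beta(\alpha+\beta)!/\beta!\ne0$. But $p(\partial)$ annihilates ridge polynomials. Thus (ii) holds when $u_1\cdots u_r$ is a monomial divisible by $x^\alpha$, as needed.

Complete the chosen forms to coordinates $(u,w)$ with $w\in\mathbb R^m$. By (i), there are linear maps $P_i:\mathbb R^s\to L$ with $\Phi_iP_i=\Phi_i$.

The multiples of $u_1\cdots u_r$ are the annihilator of the differential monomials that omit at least one of $\partial/\partial u_1,\dots,\partial/\partial u_r$. By (ii) and duality, every homogeneous constant-coefficient operator can therefore be written as

$$q(\partial)+\sum_{j=1}^r q_j(\partial),\qquad q\text{ null},\quad q_j(\partial)\text{ free of }\partial/\partial u_j. \tag{2}$$

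**Step 2: moving a measure to $L$.** We use Micchelli's formula for Kergin interpolation [11]. Let $\int_{[a_1,\dots,a_i]}g$ denote the integral of $g(\sum_h\tau_ha_h)$ over the standard simplex, of volume $1/(i-1)!$. For smooth $f$,

$$f(v)=\sum_{i=1}^N\int_{[a_1,\dots,a_i]}\partial_{v-a_1}\cdots\partial_{v-a_{i-1}}f+\int_{[a_1,\dots,a_N,v]}\partial_{v-a_1}\cdots\partial_{v-a_N}f.$$

Take $a_i=P_iv$. The last term vanishes whenever $f$ is a function of some $\Phi_ix$.

Integrate in $v$ against a compactly supported signed measure $\rho$, and apply (2). We obtain $\rho\sim\sum_{j=1}^rS_j$. Here $S_j$ is a finite sum of derivatives, tangent to $\{u_j=0\}$, of compactly supported signed measures on $L$.

**Step 3: moving it into the facets.** For any $v$, the convolution of the $N$ measures $\delta_0-\delta_{v-P_iv}$ is equivalent to zero. This is the switching construction of discrete tomography [12]. Expanding it gives

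$$\delta_0\sim\sum_{\emptyset\ne J\subseteq[N]}(-1)^{|J|+1}\,\delta_{|J|v-\sum_{i\in J}P_iv}.$$

Fix a smooth, compactly supported probability density $\chi$ on $L$. Average the last display over $v=(u,0)$, where $u$ has a smooth density with compact support in $\{u_j=0,\ u_i>1\text{ for }i\ne j\}$. Then convolve with $\chi$. This gives $\chi\sim g_j$, where $g_j$ is a smooth signed density with compact support in

$$F_j=\{(u,w):u_j=0,\ u_i>1\text{ for all }i\ne j\}.$$

Each $h_j=S_j*g_j$ is again such a density on $F_j$, and

$$\rho*\chi\sim h\triangleq h_1+\dots+h_r. \tag{3}$$

**Step 4: the two models.** For $b\in\{0,1\}$, let $\rho_b$ be a smooth probability density with compact support in $\{u_0=b,\ u_1,\dots,u_r>0\}$. Apply (3) to $\rho_0-\rho_1$ and split $h$ into its positive and negative parts:

$$\rho_0*\chi+h^-\sim\rho_1*\chi+h^+.$$

For large $M$, the two sides are supported on the boundaries of the respective simplices

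$$\Delta_b=\Big\{u_0\ge b,\ \ u_1,\dots,u_r\ge0,\ \ w_1,\dots,w_m\ge-M,\ \ \sum u_j+\sum w_i\le M\Big\}.$$

Each of the $s$ facets of $\Delta_1$ other than $\{u_0=1\}$ lies in the corresponding facet of $\Delta_0$. Add their surface measures to both sides and normalize. This gives probability measures $\mu_0\sim\mu_1$, with $\mu_b$ supported on $\partial\Delta_b$ and having a non-zero density on every facet.

Translate both simplices by one vector into the open positive orthant. Let $A_b$ have the columns $(v,1,\dots,1)\in\mathbb R^n$, where $v$ runs over the $s+1$ vertices of $\Delta_b$. These dictionaries have full column rank, and they differ because $\Delta_0\ne\Delta_1$.

Set $x=\tau(X_b,1,\dots,1)$, where $X_b$ has law $\mu_b$ and $\tau$ is independent and uniform on $(0,\tau_0)$. The code is $\tau$ times the barycentric coordinates of $X_b$. Both models are therefore admissible for small $\tau_0$. Since $\mu_0\sim\mu_1$, all their binary projections agree in law. ∎

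### III-C. The Explicit Bounds in Theorem 2

**Upper bound.** Take $n=m(m+1)$ and $d=n2^{m+1}$. Being null imposes at most $2^{mn}\binom{d+m-1}{m-1}$ linear conditions on forms of degree $d$. A non-zero solution exists because

$$\binom{d+n-1}{n-1}\Big/\binom{d+m-1}{m-1}=\prod_{i=m}^{n-1}\frac{d+i}{i}>(d/n)^{m^2}=2^{mn}.$$

**Lower bound.** We refine the standard argument that a polynomial cannot vanish on a large grid [13]. Let $p_n=p\ne0$ be null. Let $\alpha_i$ and $p_{i-1}$ be the degree and leading coefficient of $p_i$ in $z_i$, so that $\sum\alpha_i\le\deg p$.

Choose $z_1,z_2,\dots$ successively with $p_i(z_1,\dots,z_i)\ne0$. Step $i$ forbids at most $\alpha_i$ values. Maintain $j$ generators with $2^j$ distinct subset sums, starting from $j=0$. If $\alpha_i<2^j$, take $z_i$ among these sums. Otherwise, let $z_i$ be a generic new generator.

Since $p$ is null, at least $m+1$ generators must be created. Hence $\deg p\ge1+2+\dots+2^m$. ∎

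### III-D. A Flexible Family of Subset Sums

To gain the factor $m^2$, we build exponentially many choices of $t$, with exponent of order $m^2$. Forcing a suitable point into $H(t)$ will cost only a controlled fraction of these choices.

**Lemma 3.** *There are absolute constants $\kappa,C_0>0$ such that, for all large $j$, some non-empty finite family $\mathcal T\subset\mathbb Z^j$ has the following properties.*

*(a) Every $t\in\mathcal T$ satisfies $H(t)\subset[0,64^j)$ and $|H(t)|\ge\kappa2^j$.*

*(b) Let $\mathcal S\subset\mathcal T$ with $|\mathcal S|\ge e^{-\kappa j^2}|\mathcal T|$, and let $1\le\lambda\le j^{1/4}$. There are at least $\kappa\lambda2^j$ integers, each of which lies in $H(t)$ for at least a fraction $e^{-C_0\lambda^2}$ of the $t\in\mathcal S$.*

*Proof.* Choose an integer $v$ with $2j\le2^v<4j$, put $c=\lfloor(j-v)/2\rfloor$, and take a prime $q\in[2^c/\sqrt c,\,2^{c+1}/\sqrt c]$. Then

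$$j\,q\,2^c\sqrt c\ge2^j/8. \tag{4}$$

Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. For $\gamma,a\in\mathbb F_q^c$, take the following generators in $\mathbb Z^3$, adding a zero if needed to reach $j$:

$$(\gamma_i,1,0),\quad(a_i,0,2^{i-1})\quad(1\le i\le c),\qquad(2^{i-1}q,0,0)\quad(1\le i\le v).$$

All coordinates of their subset sums lie in $[0,4^j)$. Encode the triples as integers in base $4^j$. We will fix $\gamma$ and index $\mathcal T$ by $a$.

For $y\in\mathbb F_q$, let $r_w(y)=q\,\mathbb P(\gamma\cdot\epsilon=y)$, where $\epsilon$ is a uniform binary vector of weight $w$. This function has mean one. The last $v$ generators supply the multiples $0,q,\dots,(2j-1)q$. Hence, for $x\in\{0,1\}^c$ and integers $Y\in[jq,2jq)$,

$$r_w(Y-a\cdot x)>0\ \Longrightarrow\ \Big(Y,\ w,\ \sum_ix_i2^{i-1}\Big)\text{ is a subset sum}. \tag{5}$$

**Choice of $\gamma$.** Norms below are $L^2$ norms for the uniform probability on $\mathbb F_q$. Put $\lambda_w=|w-c/2|/\sqrt c$, and consider only $w$ with $\lambda_w\le j^{1/4}$. Stirling's formula gives $\binom cw=\Omega(qe^{-3\lambda_w^2})$.

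Let $G_w(h)=\mathbb E_y[r_w(y)r_w(y+h)]-1$. For uniform $\gamma$, counting pairs and quadruples of binary vectors gives

$$\mathbb E\|r_w\|^2\le1+q\binom cw^{-1}=O(e^{3\lambda_w^2}),\qquad \mathbb E\|G_w\|^2\le q\,6^c\binom cw^{-4}\le(3/4)^ce^{o(c)}.$$

Here $6^c$ is the number of binary solutions of $\epsilon_1+\epsilon_2=\epsilon_3+\epsilon_4$. By Markov's inequality, we can fix $\gamma$ such that

$$\sum_we^{-4\lambda_w^2}\|r_w\|^2\le C_1\sqrt c,\qquad\|G_w\|^2\le2^{-0.4c}\ \text{ for all these }w,$$

where $C_1$ is absolute. Consequently, for every $\lambda\in[1,j^{1/4}]$, at least $\lambda\sqrt c$ values of $w$ satisfy

$$\|r_w\|^2\le2C_1e^{4\lambda^2}. \tag{6}$$

The support of $r_w$ has at least $q/\|r_w\|^2$ points. So (4), (5) and (6) with $\lambda=1$ prove (a).

**Proof of (b).** Fix $w$ satisfying (6). The set $E=\{h:|G_w(h)|>1/100\}$ has density at most $10^4\,2^{-0.4c}$. Call $b\in\mathbb F_q^c$ *bad* if $\mathbb P_x(b\cdot x\in E)>2^{-c/10}$ for uniform binary $x$.

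Draw $u=\lfloor c/2\rfloor$ independent binary vectors. Consider the event that they are linearly independent over $\mathbb F_q$ and that their inner products with $b$ all lie in $E$. For uniform $b$, its probability is at most $(10^4\,2^{-0.4c})^u$. For each bad $b$, its probability is at least $(2^{-c/10-1})^u$, because a subspace of dimension less than $u$ contains at most $2^u$ binary vectors. Thus the bad vectors have density at most $2^{-c^2/8}$ for large $c$.

For small $\kappa$, the set $\mathcal S$ has density at least $2^{-c^2/10}$. For independent uniform $a,a'\in\mathcal S$, the difference $a-a'$ is then bad with probability at most $2^{-c^2/40}$.

Put $V(x,y)=\mathbb E_{a\in\mathcal S}\,r_w(y-a\cdot x)$. Since $|G_w|\le\|r_w\|^2\le e^{O(\sqrt j)}$,

$$\mathbb E_{x,y}(V-1)^2=\mathbb E_{a,a',x}\,G_w((a-a')\cdot x)\le\tfrac1{100}+\|r_w\|^2\big(2^{-c/10}+2^{-c^2/40}\big)\le\tfrac1{50}.$$

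By the Chebyshev and Markov inequalities, at least half the pairs $(x,y)$ satisfy both $V\ge1/2$ and $\mathbb E_{a\in\mathcal S}\,r_w(y-a\cdot x)^2\le4\|r_w\|^2$. For these pairs, Cauchy–Schwarz gives

$$\mathbb P_{a\in\mathcal S}\big(r_w(y-a\cdot x)>0\big)\ge\frac1{16\|r_w\|^2}\ge e^{-C_0\lambda^2}.$$

Summing over $w$ and using (4) and (5) gives at least $\lambda2^j/16$ integers. ∎

### III-E. Proof that $D(m)\ge c_*m^22^m$

We use Hermite's remainder formula in the following form. Take $N$ distinct nodes and an evaluation point $\zeta$ in the disc of radius $\rho$ about zero, and let $\omega$ be the monic polynomial with these nodes as roots. For $g$ holomorphic near the closed disc of radius $5\rho$, the Lagrange interpolation error at $\zeta$ is

$$\frac1{2\pi\mathrm i}\oint_{|\tau|=5\rho}\frac{\omega(\zeta)}{\omega(\tau)}\frac{g(\tau)\,d\tau}{\tau-\zeta}=\int g\,d\nu,\qquad\|\nu\|_{TV}\le2^{1-N}. \tag{7}$$

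It suffices to treat large $m$. Put $Q=\lfloor\varepsilon2^m\rfloor$ and $K=\eta m^2$, where $\varepsilon,\eta>0$ are sufficiently small absolute constants. Suppose that $p\ne0$ is null, of degree $d\le KQ$, in $n\le d$ variables. We will move $O(K)$ coordinates into $H(t)$ using Lemma 3, and handle the others by interpolation.

**Step 1: few coordinates are large.** On the closed unit polydisc, define

$$W(z)=|p(z)|\prod_i(1-|z_i|^2)^Q.$$

Scale $p$ so that $W$ has maximum $1$, attained at $z^*$. Write $\Lambda(\zeta)=1/(1-|\zeta|^2)$. If $W(z)\ge e^{-Q}$, homogeneity gives

$$1\ge W\big(\sqrt{1-1/K}\,z\big)\ge e^{-2Q}\prod_i\Big(1+\frac{\Lambda(z_i)-1}{K}\Big)^Q.$$

Hence $\sum_i(\Lambda(z_i)-1)\le7K$. Applied at $z^*$, this shows that $J=\{i:|z_i^*|>1/10\}$ has at most $693K$ elements. Therefore

$$W(z)\ge e^{-Q}\ \Longrightarrow\ \sum_{i\in J}\Lambda(z_i)\le700K. \tag{8}$$

**Step 2: the generators.** Set

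$$b=\lceil6\log_2m\rceil,\quad R=2^{1-b},\quad j=\lfloor(m-2b-2)/20\rfloor,\quad\delta=2^{-b-2}\,64^{-20j}.$$

The first $2b+2$ entries of $t$ are $-1,2^{-1},\dots,2^{-b}$ and their products with $\mathrm i$. Their subset sums form a grid of spacing $2^{-b}$ in the square $[-1,1)^2\subset\mathbb C$.

Next come twenty blocks $\delta\,64^{jl}t^{(l)}$, for $0\le l<20$, with $t^{(l)}\in\mathcal T$. Any remaining entries are zero. The points of $H(t)$ are then

$$\text{grid point}+\delta\sum_l64^{jl}h_l,\qquad h_l\in H(t^{(l)}). \tag{9}$$

The second term lies in $[0,2^{-b-2})$, and different choices give points at least $\delta$ apart. Note that $4^b2^{20j}\ge2^{m-21}$ and $\log(1/\delta)=O(m)$.

**Step 3: the large coordinates.** Start with $z=z^*$ and $\mathcal S_l=\mathcal T$. We process the indices in $J$ one at a time, maintaining three properties:

- $W(z)\ge e^{-Q}$.
- $|\mathcal S_l|\ge e^{-\kappa j^2}|\mathcal T|$ for each $l$.
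- Every processed coordinate lies in $H(t)$ whenever all $t^{(l)}\in\mathcal S_l$.

To process $i$, let $f$ and $W_i$ be $p$ and $W$ as functions of that coordinate alone. Let $a$ maximize $W_i$, and put $\Lambda_i=\Lambda(a)$. By (8), $\Lambda_i\le700K$, so $\lambda=\Lambda_i^{1/10}\le j^{1/4}$.

Apply Lemma 3(b) to each $\mathcal S_l$. Insert the resulting integers in (9), with the grid point nearest to $a$. This gives candidate points within distance $R$ of $a$. For small $\varepsilon$, their number is at least

$$(\kappa\lambda2^j)^{20}\ge\kappa^{20}\,2^{m-23}\Lambda_i^2R^2\ge N\triangleq\lceil300\,Q\Lambda_i^2R^2\rceil+2.$$

Since $\Lambda_iR=o(1)$, every candidate $v$ lies in the unit disc and has $\Lambda(v)\ge\Lambda_i/2$.

We claim that some candidate satisfies

$$W_i(v)\ge e^{-O(mN)}\,W_i(a). \tag{10}$$

Use the disc automorphism $\zeta=(v-a)/(1-\bar av)$, and define

$$g(\zeta)=\frac{f(v)}{f(a)}\Big(\frac{1-\bar av}{1-|a|^2}\Big)^{2Q}.$$

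Then $g$ is holomorphic in the unit disc, $g(0)=1$, and

$$|g(\zeta)|\,(1-|\zeta|^2)^Q=W_i(v)/W_i(a)\le1.$$

In the variable $\zeta$, the candidates have modulus at most $\rho=2\Lambda_iR$ and are at least $\delta/(4\Lambda_i)$ apart. On $|\zeta|=5\rho$ we have $|g|\le\exp(200\,Q\Lambda_i^2R^2)$.

Interpolate at $N$ of the candidates. By (7), the error at $0$ is at most $1/2$. Each Lagrange coefficient at $0$ has modulus at most $(4\Lambda_i/\delta)^N=e^{O(mN)}$. So $|g|\ge e^{-O(mN)}$ at some node. As $(1-\rho^2)^Q\ge e^{-N}$, this proves (10).

Set $z_i$ equal to this candidate. In each $\mathcal S_l$, keep only the tuples whose subset sums include its $h_l$. This preserves the third property.

There are $O(m^2)$ steps, each with $N=O(Qm^{-8})$. By (10), the total decrease of $\log W$ is $O(Qm^{-5})<Q$, which preserves the first property.

By (8), the $\Lambda_i$ of the processed indices sum to at most $1400K$. Since $\lambda^2\le\Lambda_i$, every $\mathcal S_l$ retains density at least $e^{-1400C_0K}$. For small $\eta$, this preserves the second property.

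**Step 4: the remaining coordinates.** Fix a surviving $t$. At least $4^b/1000$ grid points have modulus at most $1/20$. By Lemma 3(a), for small $\varepsilon$, the set $H(t)$ therefore contains $3Q$ distinct points of modulus at most $1/10$.

Interpolate $p$ at these nodes in every coordinate outside $J$, and evaluate at $z$. The result is zero, because $p$ vanishes on $H(t)^n$. By (7) with $\rho=1/10$, the interpolation functional in coordinate $i$ is evaluation at $z_i$ minus integration against a measure $\nu_i$. This measure lies on the circle of radius $1/2$ and has total variation at most $2^{1-3Q}$.

Expand the product of these functionals. If $z'$ differs from $z$ by moving $h$ coordinates to that circle, then $W(z')\le1$ gives

$$|p(z')|\prod_i(1-|z_i|^2)^Q\le(4/3)^{Qh}.$$

Since $n\le KQ$, it follows that

$$W(z)\le\big(1+2^{1-3Q}(4/3)^Q\big)^n-1=(1+2\cdot6^{-Q})^n-1<e^{-Q}.$$

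This contradicts Step 3. Hence $D(m)>KQ$ for large $m$, which completes the proof of Theorem 2. ∎

## IV. CONCLUSION

For admissible models, the worst-case number of Bernoulli measurements per signal needed to identify the dictionary is $\log_2s-2\log_2\log_2s+O(1)$, with or without Poisson noise. The threshold is governed by the order $\Theta(m^22^m)$ at which binary projections first lose a moment. The optimal number of signals near the threshold, the threshold for typical dictionaries, and the overcomplete case are not addressed here.
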